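# The exact limit of plug-and-play reconfiguration for constrained subsystems with bounded nonlinear couplings

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

Tube-based Plug-and-Play (PnP) controllers treat couplings as bounded disturbances, so that a faulty subsystem can be unplugged without a global redesign. We determine exactly what this costs, in the worst case over networks. We consider discrete-time subsystems with compact constraints and known continuous couplings of prescribed amplitude.

For convex subsystems, or acyclic networks, centralized control guarantees exactly what a single subsystem achieves with full preview of its disturbance. Architectures in which a fault acts within a network-independent distance guarantee exactly what a single subsystem achieves with no knowledge of future disturbances, however large that distance is. The networks proving this have a fixed number of parents and fixed Lipschitz constants, but a growing number of children.

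For convex subsystems we also obtain a computational barrier. Given the recently announced PCP theorem for PPAD, any improvement on the tube guarantee is PPAD-hard, even on feasible networks of bounded degree.

## 1 Introduction

A Large-Scale System (LSS) can survive a fault by disconnecting the affected subsystem, provided that the remaining ones still satisfy their constraints. Riverso, Boem, Ferrari-Trecate and Parisini [1] pursue this goal by combining local fault detectors with the PnP design of [2]. Their nonlinear couplings enter the design through amplitude bounds, and each controller rejects every signal within those bounds. This is why an unplugging concerns only the neighbours of the faulty subsystem.

The approach looks conservative, because a coupling is produced by other controlled subsystems, which could cooperate. For linear networks, several methods exploit this fact by optimizing the coupling bounds [3] or by communicating over several hops [4, 5]. In linear-quadratic control, under suitable system and graph conditions, the loss relative to centralized control decays exponentially with the communication radius [6]. One may therefore expect exact models and a larger reconfiguration radius to recover the centralized guarantee in the nonlinear constrained setting too.

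We show that, in the worst case over networks, they recover none of the difference.

### Novelties

Two sets of initial states are attached to a single subsystem. From $\mathcal R$, its constraints can be met when the coupling signal is revealed one step at a time. From $\mathcal P\supseteq\mathcal R$, they can be met when the whole signal is revealed in advance. For continuous couplings with prescribed ranges, we prove the following.

1. **Centralized control guarantees exactly $\mathcal P$**, if the subsystems are convex or the network is acyclic (Theorem 1).
2. **Local reconfiguration guarantees exactly $\mathcal R$**, for every continuous nonlinear subsystem (Theorem 2). Outside $\mathcal R$, some unplugging must have an effect of fixed size, within a fixed time, arbitrarily far away. Centralized off-line design and unlimited computation do not prevent this.
3. **Polynomial-time planning cannot go beyond $\mathcal R$** for convex subsystems, even with global information and bounded degree (Theorem 3). This conclusion uses the PCP theorem for PPAD [7] and assumes that PPAD is not solvable in polynomial time.

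The degrees and slopes in the lower bounds depend on the subsystem and its initial state, and they may be large.

The set $\mathcal R$ comes from the classical reachability recursion [8]. The value of preview for the safety of one system is studied in [9], and hardness results for decentralized control go back to [10]. We know of no earlier result identifying the exact limit of local, or of efficient, control of nonlinear networks for each subsystem.

Several proof ideas have precedents. Theorem 1 adapts Debreu's equilibrium argument [11]. Graphs of large girth and Ramsey's theorem are established tools for locality lower bounds [12, 13]. Theorem 3 uses Pure-Circuit [14], and its replacement of an adversary by a known function is analogous to the Fiat–Shamir transformation [15].

Section 2 gives the model and Section 3 the positive results. Sections 4 and 5 state the lower bounds, which are proved in the appendices. Examples and conclusions follow in Sections 6 and 7.

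**Notation.** We write $a:b=\{a,\dots,b\}$ and $[s]=\min\{1,\max\{0,s\}\}$. All vector norms are maximum norms.

## 2 System definition

A subsystem $\Sigma$ has dynamics and constraints
$$x^+=f(x,u,w),\qquad x(t)\in\mathbb X(t),\quad u(t)\in\mathbb U,\quad w(t)\in\mathbb W ,$$
where $x\in\mathbb R^n$ and $w$ is the coupling signal. Time-dependent constraints allow settling specifications as well as invariance.

**Assumption 1.**

(I) The sets $\mathbb X(t)$ and $\mathbb U$ are nonempty and compact.

(II) The set $\mathbb W$ is compact, convex and contains the origin.

(III) The map $f:\mathbb R^n\times\mathbb U\times\mathbb W\to\mathbb R^n$ is continuous.

This assumption holds throughout. We call $\Sigma$ *convex* if, in addition, $\mathbb X(t)$ and $\mathbb U$ are convex and $f$ is affine in $(x,u)$ for each $w$.

A *network* consists of finitely many subsystems $\Sigma_i$, with initial states $x_i^0$, parent sets $\mathcal N_i$ and continuous couplings $w_i$ taking values in $\mathbb W_i$. We allow $i\in\mathcal N_i$, except in acyclic networks. Distances between subsystems are measured in the underlying undirected graph of the intact network.

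A set $F$ of faulty subsystems is unplugged from time $0$ on. Subsystem $j$ presents to its children the signal $y_j=(1,x_j)$ if $j\notin F$, and $y_j=0$ otherwise. The remaining subsystems obey
$$x_i^+=f_i(x_i,u_i,w_i(\psi_i)),\qquad \psi_i=(y_j)_{j\in\mathcal N_i},\qquad i\notin F. \tag{1}$$
A trajectory is *admissible* if all of them satisfy their constraints at all times. States are measured and all models are known. These idealizations only strengthen the lower bounds.

A *clock* is the uncontrolled subsystem $s^+=s/2$, with $s(0)=1$ and constraint $s\in[0,1]$.

**Remark 1.** After cancellation of the matched nonlinearities and tightening of the input set, the subsystems of [1] read $x^+=Ax+Bv+w$ and are convex. We study constraints and settling bounds because amplitude information alone does not give asymptotic stability.

Indeed, take two subsystems $x_i^+=u_i+\omega\tanh(Kx_j)/\tanh K$ on $[-1,1]$. The coupling range does not depend on $K$. A feedback $u_i=\kappa(x_i)$ designed from that range, with $|\kappa(x)|\le c|x|$ near zero, gives $|x^+|\ge(\omega K/2-c)|x|$ near zero on the diagonal. The origin is thus unstable for large $K$, so the stability assertion of [1, Theorem 1] needs an additional condition on the couplings.

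**Definition 1 (Local architecture).** An *architecture* assigns a trajectory $x^F$ of (1) to each network and each $F$. It is *local* if, for every $t$, there is a radius $r(t)$, independent of the network, such that $x_i^F(t)$ depends on $F$ only through the faults within distance $r(t)$ of $i$.

The dependence on the intact network is unrestricted. The definition therefore covers any centralized off-line design followed by retuning based on the faults within a fixed radius. It also permits any fixed number of neighbour-to-neighbour communication rounds per step, with messages of unlimited size.

**Definition 2 (Robust and preview sets).** Set $\mathcal R^T(T)=\mathbb X(T)$ and, for $t<T$,
$$\mathcal R^T(t)=\{x\in\mathbb X(t):\ \forall w\in\mathbb W\ \exists u\in\mathbb U,\ f(x,u,w)\in\mathcal R^T(t+1)\}.$$
Let $\mathcal R(t)=\bigcap_{T\ge t}\mathcal R^T(t)$. The *robust set* is $\mathcal R=\mathcal R(0)$.

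The *preview set* $\mathcal P$ consists of the states $x^0\in\mathbb X(0)$ such that, for every sequence $w(\cdot)$ in $\mathbb W$, some input sequence satisfies all constraints.

The sets $\mathcal R^T(t)$ are compact and decrease with $T$. The sequence $\mathcal R(t)$ is the largest robust tube when the current coupling value is available to the controller.

## 3 Tube-based and centralized control

We first record the standard PnP guarantee.

**Proposition 1.** *If $x_i^0\in\mathcal R_i$ for all $i$, there are feedbacks $u_i=\kappa_i(t,x_i,w_i(\psi_i))$, with $\kappa_i$ depending only on $\Sigma_i$, that give admissible trajectories in every network and for every $F$. This architecture is local, with $r(t)=t$.*

*Proof.* For $x\in\mathcal R(t)$ and $w\in\mathbb W$, the sets $\{u\in\mathbb U:f(x,u,w)\in\mathcal R^T(t+1)\}$, $T>t$, are nonempty, compact and nested. Choose $\kappa(t,x,w)$ in their intersection. Then $x^+\in\mathcal R(t+1)$. The influence of a fault advances by at most one hop per step. ∎

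A centralized controller can act as if every subsystem knew its future coupling signal, although that signal depends on the inputs being chosen.

**Theorem 1.**

*(I) Let $x_i^0\in\mathcal P_i$ for all $i$. If the network is acyclic, or all its subsystems are convex, an admissible trajectory exists for every $F$.*

*(II) If $x^0\notin\mathcal P$, some network consisting of $\Sigma$, started at $x^0$, and one clock as its parent has no admissible trajectory.*

*Proof.* (I) In the acyclic case, choose entire trajectories in topological order. Each coupling sequence is known when its subsystem is reached.

In the convex case, fix $T$ and let $Z=\prod_{i\notin F}\prod_{t=0}^T\mathbb X_i(t)$. For $x\in Z$, compute the signals $\psi_i(t)$ from $x$. Let $\Phi(x)$ be the set of $x'\in Z$ such that
$$x_i'(0)=x_i^0,\qquad x_i'(t+1)\in f_i\big(x_i'(t),\mathbb U_i,w_i(\psi_i(t))\big),\quad t<T .$$
This set is nonempty by the definition of $\mathcal P_i$, and convex because the subsystems are. Continuity and compactness show that $\Phi$ has closed graph. Kakutani's theorem gives $x\in\Phi(x)$, which is a trajectory admissible up to time $T$.

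The sets of infinite input sequences admissible up to time $T$ are thus nonempty. They are nested and compact in the product topology, so they have a common element.

(II) Some sequence $w(\cdot)$ admits no admissible input. By the same compactness argument, neither does some finite prefix. Choose a piecewise linear coupling that maps $2^{-t}$ to $w(t)$ along this prefix. ∎

## 4 Limits of local reconfiguration

Outside $\mathcal R$, a disturbance that observes the state can force a violation. The next lemma shows that it needs only finitely many values and an approximate observation.

**Lemma 1.** *Let $x^0\in\mathbb X(0)\setminus\mathcal R$. There are $T\ge1$, $q\ge2$, a rational $\varepsilon\in(0,1)$, points $d_1,\dots,d_q\in\mathbb W$ and compact sets $K_t\subseteq\mathbb X(t)$, with $K_0=\{x^0\}$ and $K_T=\emptyset$, having the following property. For every $t<T$ and $x\in K_t$, there is $k\in1:q$ such that*
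$$f(x',\mathbb U,d_k)\cap\mathbb X(t+1)\subseteq K_{t+1}\quad\text{whenever }x'\in\mathbb X(t),\ \|x'-x\|\le\varepsilon. \tag{2}$$

*Proof.* Choose $T$ with $x^0\notin\mathcal R^T(0)$. Suppose that $K_t$ is compact and disjoint from $\mathcal R^T(t)$. For each $x\in K_t$, some $d_x\in\mathbb W$ makes $f(x,\mathbb U,d_x)$ disjoint from $\mathcal R^T(t+1)$. By compactness, the same holds throughout
$$B_x=\{x'\in\mathbb X(t):\|x'-x\|\le2\varepsilon_x\}$$
for some $\varepsilon_x>0$.

Cover $K_t$ by finitely many open balls with centres $x$ and radii $\varepsilon_x$. Let $K_{t+1}$ be the union of the sets $f(B_x,\mathbb U,d_x)\cap\mathbb X(t+1)$ over these centres. It is compact and disjoint from $\mathcal R^T(t+1)$. In particular, $K_T=\emptyset$.

Finally, list the selected $d_x$, repeating one if necessary, and take $\varepsilon$ below all selected radii. ∎

Couplings cannot simply play this strategy. They are continuous and known in advance, and Theorem 1 shows that they can be defeated. Our main result is that defeating them requires unbounded coordination.

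**Theorem 2.** *Let $x^0\in\mathbb X(0)\setminus\mathcal R$. There are $T$, $\Delta$, $\varepsilon>0$ and a finite set $\mathcal L$ of Lipschitz couplings with the following property.*

*For every $r$, there is an acyclic network of copies of $\Sigma$, all started at $x^0$, with couplings in $\mathcal L$ and at most $\Delta$ parents per subsystem. For any choice of admissible trajectories $x^F$ of this network, one for each $F$, we have*
$$\big\|x_i^{F\cup\{j\}}(t)-x_i^F(t)\big\|>\varepsilon/2 \tag{3}$$
*for some $F$, some $t<T$ and some $i,j\notin F$ at distance greater than $r$.*

*Proof.* See Appendix A. ∎

When $x^0\in\mathcal P$, all these networks are feasible for every $F$, by Theorem 1. The obstruction is then due only to locality.

**Corollary 1.** *A local architecture giving admissible trajectories for every $F$, on all networks of copies of $\Sigma$ started at $x^0\in\mathbb X(0)$, exists if and only if $x^0\in\mathcal R$.*

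*Proof.* Combine Proposition 1 with Theorem 2 for $r=\max_{t<T}r(t)$. ∎

**Remark 2.** The constants in Theorem 2 do not depend on $r$. Hence (3) also excludes architectures in which the effect of a fault at each fixed time merely tends to zero with distance, uniformly over networks. The number of children in our construction does grow with $r$.

## 5 Limits of efficient computation

We now bound the number of children as well, and allow the controller global information.

A *Pure-Circuit* instance [14] has nodes taking values in $\{0,1,\bot\}$ and gates on three distinct nodes. There are two types of gate.

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has two outputs. At least one must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

Exchanging $0$ and $1$ gives the equivalent version with NAND gates. Each node is the output of exactly one gate, and we consider instances in which it is also the input of exactly one. The problem *$\delta$-Pure-Circuit* asks for an assignment satisfying at least a fraction $1-\delta$ of the gates.

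PPAD-hardness of this problem for some constant $\delta>0$ is equivalent to the PCP-for-PPAD conjecture of [16]; see [17, Theorem 2.2]. A proof of that conjecture is given in the preprint [7]. Our reduction does not depend on it.

**Theorem 3.** *Let $\Sigma$ be convex, $x^0\in\mathcal P\setminus\mathcal R$ and $\delta\in(0,1)$ rational. There are $T$, $\Delta$, $\eta>0$ and a finite set $\mathcal L$ of Lipschitz couplings such that $\delta$-Pure-Circuit reduces in polynomial time to the following problem.*

*The instance is a network of clocks and copies of $\Sigma$ started at $x^0$, with couplings in $\mathcal L$ and at most $\Delta$ parents and $\Delta$ children per subsystem. The task is to output rational vectors within $\eta$ of the inputs $u_i(0),\dots,u_i(T-1)$ of some admissible trajectory with $F=\emptyset$.*

*Every instance has a solution. Given [7], the problem is PPAD-hard for a suitable $\delta$.*

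*Proof.* See Appendix B. ∎

## 6 Examples

### 6.1 Delayed compensation

Consider
$$e^+=v+w,\qquad v^+=u,\qquad \mathbb U=\mathbb W=[-1,1],$$
started at the origin. Impose $|e|\le2$ and $|v|\le1$ at all times, and $|e(t)|\le\theta$ from a deadline $t_0\ge2$ on.

The input $u(t)=-w(t+1)$ shows that $0\in\mathcal P$ even for $\theta=0$. In contrast, $0\in\mathcal R$ if and only if $\theta\ge1$. Indeed, $u=0$ gives $|e|\le1$, while choosing $w=\pm1$ with the sign of $v$ gives $|e^+|\ge1$.

Thus centralized control can make every error vanish after two steps, in every network. For no deadline can a local architecture guarantee a smaller error than the input $u=0$ does.

Here a chain already exhibits (3). Let $\theta<1$, and let $w_1$ be $1$ or $-1$ according to whether subsystem $0$ is plugged in. For $i\ge2$, let $w_i$ be $v_{i-1}/(1-\theta)$, saturated to $[-1,1]$. At time $t_0-1$, admissibility forces $w_iv_i\le\theta-1$, and so $w_{i+1}=-w_i$. Unplugging subsystem $0$ reverses the sign of every $v_i$.

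### 6.2 Why chains are not enough

Add a shift register to the previous subsystem, and require instead
$$|e(t)|+\dots+|e(t-m+1)|\le\theta,\qquad t\ge m+1 .$$
The same arguments show that $0\in\mathcal R$ if and only if $\theta\ge m$.

Suppose that the network has no self-loops and has a proper colouring with $m$ colours, fixed off-line. A subsystem of colour $c$ arranges $v(t)=-w(t)$ when $t\ge1$ and $t\equiv c\pmod m$, and $v(t)=0$ otherwise. When its turn comes, all its parents have $v(t)=0$. It can therefore predict $w(t)$ at time $t-1$ from the states within two hops. One error in each window vanishes, so $\theta=m-1$ is achieved.

Local cooperation can thus beat the tube on chains, trees and grids. This is why Appendix A uses graphs of large chromatic number. Moreover, an acyclic network with at most $\Delta$ parents per subsystem is $(\Delta+1)$-colourable. The constant $\Delta$ in Theorem 2 must therefore depend on the subsystem.

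## 7 Concluding Remarks

For amplitude-bounded continuous couplings, treating the parents as a measured disturbance is optimal among all local architectures, in the worst case over networks. For convex subsystems, the price of PnP operation is exactly the value of disturbance preview for one subsystem. Given [7], recovering any part of it is PPAD-hard.

Better guarantees must therefore use information beyond amplitudes, such as small slopes or a restricted topology. We have not obtained an unconditional version of Theorem 2 with a bounded number of children.

## Appendix A. Proof of Theorem 2

We build clusters of subsystems and show that each cluster must, at some time, respond to every fault to which its parents respond. We then find a long path of clusters that do so at the same time.

Two classical results are needed.

**(E)** There are finite graphs with arbitrarily large girth and chromatic number [18].

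**(R)** Call two points of $(1:M)^V$ a *$j$-pair* if they differ exactly in coordinate $j$. For every finite $V$ and all $\mu,c\ge2$, there is $M$ with the following property. For any $c$-colouring of these unordered pairs, there is a box $A=\prod_{v\in V}A_v$, with $|A_v|=\mu$, in which the colour of a $j$-pair depends only on $j$.

Statement (R) follows by applying the product Ramsey theorem [19, Section 5.1] once for each $j$, with two-element subsets in factor $j$ and singletons in the other factors.

**Step 1: the couplings.** Take $T,q,\varepsilon,d_k,K_t$ from Lemma 1. Choose $\mu\ge2$ such that
$$T\mu^{T-1}q(1-1/q)^\mu<1, \tag{4}$$
and set
$$\Delta=T\mu^{T+1},\qquad \sigma=\frac{\varepsilon}{3T\mu^T}.$$
Up to time $T$, all admissible signals $y_j$ lie in a fixed cube $Y$. For each $b\in1:\Delta$, cover $Y^b$ by finitely many closed cubes of side $\sigma$, called cells.

Let $\mathcal L$ consist of the zero coupling and all functions
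$$h(\psi)=\sum_{k=1}^q\big[1-2\operatorname{dist}(\psi,Q_k)/\sigma\big]\,d_k ,$$
where $Q_1,\dots,Q_q$ are nonempty unions of cells of the same dimension, at mutual distance at least $\sigma$. At most one coefficient is nonzero at any point. Hence $h$ takes values in $\mathbb W$ and equals $d_k$ on $Q_k$. The set $\mathcal L$ is finite, its members are Lipschitz, and it does not depend on $r$.

**Step 2: the network.** Put $\ell=r+1$. By (E), choose a graph $H$ on a vertex set $V$, with girth greater than $2\ell$ and chromatic number greater than $T\ell$. Orient its edges according to a linear order on $V$. Take $M$ from (R) with $c=2^{T|V|}$.

For each $v\in V$, in order, create two finite sets of copies of $\Sigma$.

- The *switches* $s_{v,1},\dots,s_{v,M}$ have no parents and zero coupling.
- The *cluster* $C_v$ draws its parents from these switches and from the clusters $C_p$ with $p\to v$. It contains one subsystem for every list of between $1$ and $\Delta$ such parents and every $h\in\mathcal L$ of matching dimension.

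The network is acyclic and has the required couplings and number of parents. Each of its edges joins subsystems belonging to equal or adjacent vertices of $H$.

**Step 3: uniform dependence on faults.** Fix admissible trajectories $x^F$. For $a\in(1:M)^V$, let $F(a)=\{s_{v,a_v}:v\in V\}$ and write $x^a=x^{F(a)}$.

Colour each $j$-pair $\{a,a'\}$ by the set of $(v,t)\in V\times(0:T-1)$ for which
$$\max_{i\in C_v}\|x_i^a(t)-x_i^{a'}(t)\|>\varepsilon. \tag{5}$$
Let $A$ be the box given by (R). Define $D_t(v)$ as the set of $j\in V$ such that (5) holds for every $j$-pair in $A$. If $j\notin D_t(v)$, then (5) fails for every $j$-pair in $A$.

**Step 4: each cluster responds to its parents.** We claim that, for every $v$, there is $t<T$ with
$$D_t(v)\supseteq\{v\}\cup\bigcup_{p\to v}D_t(p). \tag{6}$$

Suppose not. For each $t<T$, choose $j_t$ in the right-hand side but not in $D_t(v)$. Freeze all coordinates of $A$ other than $j_0,\dots,j_{T-1}$. This gives a box $A'$ with at most $\mu^T$ points.

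For each $t$ and each $j_t$-pair in $A'$, some eligible parent of $C_v$ has signals at time $t$ that differ by more than $\varepsilon$. It is a switch if $j_t=v$, and is otherwise provided by (5) for a cluster $C_p$. Select one parent for each $t$ and each such pair. At most $T\mu^{T+1}=\Delta$ parents are selected. Let $\psi^a(t)$ collect their signals.

Call the $\mu$ points $\psi^a(t)$ obtained by varying only $a_{j_t}$ a *line*. There are at most $T\mu^{T-1}$ lines, and the points of each line are more than $\varepsilon$ apart.

Among the at most $T\mu^T$ points $\psi^a(t)$, join those at distance at most $3\sigma$. Every connected component has diameter less than $\varepsilon$. The points of a line therefore belong to distinct components. Give the components independent uniform labels in $1:q$. By (4) and the union bound, there is a labelling in which every line contains every label.

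Let $Q_k$ be the union of the cells containing a point labelled $k$. Differently labelled points are more than $3\sigma$ apart, so the sets $Q_k$ are at least $\sigma$ apart. They define a function $h\in\mathcal L$ that takes all the values $d_1,\dots,d_q$ on every line. By construction, some $i\in C_v$ has the selected parents and the coupling $h$.

We show by induction that, for each $t\le T$, some $a\in A'$ has $x_i^a(t)\in K_t$. This holds at $t=0$. Given such an $a$ at time $t<T$, take $k$ from Lemma 1 for $x=x_i^a(t)$. By changing at most the coordinate $j_t$, we obtain $a'\in A'$ with
$$h(\psi^{a'}(t))=d_k.$$
Since $j_t\notin D_t(v)$, we have $\|x_i^{a'}(t)-x_i^a(t)\|\le\varepsilon$. Admissibility of $x^{a'}$ and (2) now give $x_i^{a'}(t+1)\in K_{t+1}$. It does not matter that passing from $a$ to $a'$ may alter earlier states.

At $t=T$ this contradicts $K_T=\emptyset$, and (6) is proved.

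**Step 5: a long path.** Colour each $v$ by a time satisfying (6). Some monochromatic directed path has $\ell$ edges. Otherwise, label each vertex by its colour and by the length of the longest monochromatic directed path ending there. This would be a proper colouring of $H$ with at most $T\ell$ labels.

Let $v_0\to\dots\to v_\ell$ be such a path, of colour $t$. By (6),
$$v_0\in D_t(v_0)\subseteq D_t(v_1)\subseteq\dots\subseteq D_t(v_\ell).$$
Hence some $v_0$-pair $\{a,a'\}$ and some $i\in C_{v_\ell}$ satisfy $\|x_i^a(t)-x_i^{a'}(t)\|>\varepsilon$.

The set $F(a)\cup F(a')$ is obtained from either $F(a)$ or $F(a')$ by adding one switch of $v_0$. By the triangle inequality, one of these two additions satisfies (3). The girth bound implies that $v_0$ and $v_\ell$ are at distance $\ell$ in $H$. The added switch is therefore at distance at least $\ell>r$ from $i$. ∎

## Appendix B. Proof of Theorem 3

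Solutions exist by Theorem 1. We construct couplings that play the strategy of Lemma 1 against a fixed fraction of the subsystems, unless the states encode a solution of the circuit.

Take $T,q,\varepsilon,d_k,K_t$ from Lemma 1. Below, constants may depend on $\Sigma$, $x^0$ and $\delta$, but not on the circuit.

**Step 1: a continuous form of the circuit.** Let the circuit have $\nu$ nodes. Read $a\in[0,1]^\nu$ as an assignment, with interior values standing for $\bot$.

For a NOR gate with inputs $v',v''$ and output $v$, put $g_v(a)=1-\max\{a_{v'},a_{v''}\}$. For the two outputs of a PURIFY gate with input $v'$, let $g_v(a)$ be $[2a_{v'}]$ and $[2a_{v'}-1]$, respectively.

Call $v$ *violated* if $g_v(a)\in\{0,1\}$ and $a_v\ne g_v(a)$. Every unsatisfied gate has a violated output, and there are at least $\nu/2$ gates. An assignment that does not solve $\delta$-Pure-Circuit therefore has at least $\delta\nu/2$ violated nodes.

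**Step 2: units.** Fix $t<T$. A *unit with $k$ options* has a set of subsystems called its *support*, *reports* $\rho_1,\dots,\rho_k\in[0,1]$, and a *command* $c\in[1,k]$. Reports and commands will be functions of the current states. The unit is *armed* if some report equals $1$. Along admissible trajectories, every unit will satisfy the following at time $t$.

**(S)** If $\rho_j>0$ and $c=j$, then some subsystem in the support is in $K_{t+1}$ at time $t+1$.

We first turn each copy of $\Sigma$ into a unit with $q$ options. Cover $K_t$ by finitely many balls of radius $\varepsilon/8$ with rational centres $z$, each containing a point $x_z\in K_t$. Let $k_z$ be an index given by Lemma 1 for $x_z$. Define
$$\rho_j(x)=\max_{z:\,k_z=j}\big[3-4\|x-z\|/\varepsilon\big],$$
where an empty maximum is zero. The command $c$ produces the coupling value $d(c)$, where $d$ interpolates $d_1,\dots,d_q$ linearly.

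A positive report $\rho_j(x)$ implies $\|x-x_z\|<\varepsilon$ for some $z$ with $k_z=j$. Thus (S) follows from (2). The unit is armed at every point within $\varepsilon/4$ of $K_t$.

**Step 3: spreading the armed units.** Fix $\beta\in(0,1]$ and a multiple $\nu'$ of $\nu$. Take $\nu'/\nu$ disjoint copies of the circuit.

For every $\lambda>0$, there is a constant $D$ such that $D$-regular bipartite multigraphs with $\nu'$ vertices per side and normalized second singular value at most $\lambda$ can be built in polynomial time. By the expander mixing lemma, sets $S,S'$ on opposite sides with no edge between them satisfy $|S||S'|\le\lambda^2\nu'^2$; see [20].

Choose $\lambda^2\le\beta\delta/8$ and $C=\lceil10D/\beta\rceil$. Suppose we have $C\nu'$ units with $k\ge2$ options. Divide them into $\nu'$ ordered blocks of size $C$. Use the expander to join each block $b$ to circuit nodes $\Gamma(b,l)$, $l\in0:D-1$.

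For a unit $e$, let $\zeta_e=\max_j\rho_{e,j}$. Let $\tau_e$ be the sum of $\zeta_{e'}$ over the earlier units $e'$ of its block. Define
$$\chi_l(\tau)=[\min\{\tau-5l,\ 5l+4-\tau\}],$$
$$\pi_{v,j}=\Big[k\sum_{(b,l):\,\Gamma(b,l)=v}\ \sum_{e\in b}\min\{\rho_{e,j},\chi_l(\tau_e)\}\Big].$$
Node $v$ becomes a unit with reports $\pi_{v,j}$. Its support is the union of the supports in its adjacent blocks.

Given node commands $\gamma_v\in[1,k]$, a unit $e\in b$ receives the command $\gamma_{\Gamma(b,l)}$ when $\tau_e\in[5l,5l+4]$. We interpolate linearly between these intervals and extend constantly after the last one.

Property (S) is inherited. Indeed, if $\pi_{v,j}>0$, then some adjacent unit $e$ has $\rho_{e,j}>0$ and receives the command $\gamma_v$.

Suppose that at least a fraction $\beta$ of the original units is armed. Then at least a fraction $\beta/2$ of the blocks satisfy $\sum_e\zeta_e\ge\beta C/2\ge5D$. In such a block, the intervals $[\tau_e,\tau_e+\zeta_e]$ have length at most $1$ and cover $[0,5D]$. Those meeting $(5l+2,5l+3)$ have $\chi_l(\tau_e)=1$ and total length at least $1$. Hence
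$$\sum_{j=1}^k\sum_{e\in b}\min\{\rho_{e,j},\chi_l(\tau_e)\}\ge1 ,$$
so every neighbour of the block is armed. By the mixing lemma, at most $\delta\nu'/4$ nodes are unarmed.

**Step 4: removing one option.** Define the assignment and its gate values by
$$a_v=\big[\tfrac12+\pi_{v,k-1}-\pi_{v,k}\big],\qquad G_v=g_v(a). \tag{7}$$
Replace node $v$ by a unit with $k-1$ options and the same support. Its reports are $\rho'_{v,j}=\pi_{v,j}$ for $j<k-1$, and
$$\rho'_{v,k-1}=\Big[\max\big\{\min\{2\pi_{v,k},\,3G_v-2\},\ \min\{2\pi_{v,k-1},\,1-3G_v\}\big\}\Big].$$
Its command $c'\in[1,k-1]$ determines
$$\gamma_v=c'+\min\{[3G_v-1],\,[c'-k+2]\}\in[1,k].$$

We check (S). If $c'=j<k-1$, then $\gamma_v=j$. If $c'=k-1$ and $\rho'_{v,k-1}>0$, there are two cases.

- Either $\pi_{v,k}>0$ and $G_v>2/3$, so that $\gamma_v=k$.
- Or $\pi_{v,k-1}>0$ and $G_v<1/3$, so that $\gamma_v=k-1$.

In each case, (S) for node $v$ applies.

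Next, an armed and violated node gives an armed new unit. This is clear if $\pi_{v,j}=1$ for some $j<k-1$. Otherwise $\max\{\pi_{v,k-1},\pi_{v,k}\}=1$. If $G_v=1$ and $a_v<1$, then $\pi_{v,k}>1/2$. If $G_v=0$ and $a_v>0$, then $\pi_{v,k-1}>1/2$. In both cases $\rho'_{v,k-1}=1$.

Steps 3 and 4 together form a *stage*, which has the following property at any vector of states.

**(A)** If at least a fraction $\beta$ of the input units is armed, then either (7) solves $\delta$-Pure-Circuit on some copy, or at least a fraction $\delta/2-\delta/4=\delta/4$ of the output units is armed.

**Step 5: the network.** Take $N$ copies of $\Sigma$. For each $t<T$, apply $q-1$ successive stages to the $N$ units of Step 2. Use $\beta=\beta_t$ in the first stage and $\beta=\delta/4$ in the others. Writing $C_{t,l},D_{t,l}$ for the constants of stage $l$, set recursively
$$\beta_0=1,\qquad \beta_{t+1}=\frac{\delta}{4\prod_l C_{t,l}D_{t,l}} .$$
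The choice $N=\nu\prod_{t,l}C_{t,l}$ meets all divisibility requirements.

There are $N/\prod_l C_{t,l}$ final units for time $t$, and each subsystem belongs to at most $\prod_l D_{t,l}$ of their supports. The final units have one option, and we give them the command $1$.

Reports are computed upwards from the states, and commands are then computed downwards. This defines, without circularity, a command $c_i^t$ for each subsystem $i$. Give $i$ a private clock $s_i$ and the coupling
$$w_i=\sum_{t<T}\vartheta_t(s_i)\,d(c_i^t)\in\mathbb W ,$$
where $(\vartheta_t)$ is a fixed Lipschitz partition of unity with $\vartheta_t(2^{-t})=1$.

The construction has constant depth. Each formula is Lipschitz and uses a bounded number of quantities, and each quantity occurs in a bounded number of formulas. Thus the numbers of parents and children are bounded. Up to renaming their arguments, the couplings belong to a finite set $\mathcal L$. The network is built in polynomial time.

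**Step 6: decoding.** Choose $\eta'\in(0,\varepsilon/4]$ so that changing each state by at most $\eta'$ changes every report by less than $1$.

For $t<T$, the state $x_i(t)$ is one of finitely many continuous functions of a bounded number of inputs in $\mathbb U$. These functions are uniformly continuous. Hence there are a constant $\eta>0$ and a fixed finite table that convert $\eta$-approximate inputs, after rounding, into rational states $\tilde x_i(t)$ within $\eta'$ of the true ones.

Given a solution of the control problem, evaluate all reports and all assignments (7) at $\tilde x(t)$, for every $t<T$. These are rational piecewise linear computations and take polynomial time. We claim that one of the assignments solves $\delta$-Pure-Circuit on some copy.

Suppose not. We show by induction that at least $\beta_tN$ subsystems of the true admissible trajectory lie in $K_t$ at time $t$. This holds at $t=0$.

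If it holds at $t<T$, the corresponding units of Step 2 are armed at $\tilde x(t)$. Repeated use of (A) shows that at least a fraction $\delta/4$ of the final units is armed at $\tilde x(t)$. Their reports at the true state are positive, and their commands are $1$. By (S), each has a subsystem of its support in $K_{t+1}$ at time $t+1$. The support bound of Step 5 gives at least $\beta_{t+1}N$ distinct such subsystems.

At $t=T$ this contradicts $K_T=\emptyset$. Checking the polynomially many assignments therefore yields a solution. ∎
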